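# A Short Convergence Proof for the Saddle Point Algorithm of Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Shang, Zhang and Cheng for their LP saddle point algorithm. As in their argument, the set of positive trial variables is eventually fixed, and its two linear systems are solvable. Expanding one square then gives geometric convergence to optimal solutions, for matrices of any rank and for their whole range of step lengths. No characteristic roots are needed. Exact cycles show that the assumption of a fixed set cannot be removed. For the projected variant it can be removed, provided that a saddle point exists and the steps are based on the norm of the whole matrix.

**Key words** linear programming; saddle point algorithm; extragradient method

## Preface

In 1976, Korpelevich [2] introduced the extragradient method, with equal trial and correction steps, and proved convergence by following the distance to a solution. In 1995, Shang, Zhang and Cheng [1] studied an LP iteration of this type with two different steps. Their main result is Theorem 10. Its proof diagonalizes two Gram matrices, bounds a quadratic function of their characteristic roots, and passes from an auxiliary residual to the true residual by a least squares argument. The same index set $B$ is used at every step, although the statement leaves this assumption implicit.

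In 2020, the same linear recursion appeared in work on bilinear games. Mishchenko et al. [3, Theorem 4] gave its rate for a square nonsingular matrix. Zhang and Yu [4] found the exact region of convergent steps by characteristic polynomials and Schur's stability test, and treated singular matrices by the singular value decomposition. The arguments closest to ours are the direct norm estimates of Hsieh et al. [5, Theorem 5] and Gorbunov et al. [6, Appendix D.3]. These apply to more general operators, but they limit the trial step to at most the reciprocal of the operator norm. The theorem of [1] allows arbitrarily long trial steps.

We use Korpelevich's idea of following the distance, together with the standard skew-symmetric form of an LP problem. Our observation is that, under the step rule of [1], the exact decrease of the squared distance is visibly positive. This replaces the whole spectral calculation.

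We treat in turn: (1) a sufficient condition for optimality; (2) the iteration and its convergence; (3) two exact cycles; and (4) the features of the proof. Theorems 1–3 form the complete proof of the main result. The remaining material concerns changing index sets.

## 1 A Saddle Point Condition for LP Problems

Let $A$ be a real $m\times n$ matrix. We study the pair

$$\text{(P)}\qquad \max\ c^TX\quad\text{s.t.}\quad AX+b=0,\quad X\ge0,$$

$$\text{(D)}\qquad \min\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+c\le0.$$

Vector norms are Euclidean, and matrix norms are the induced operator norms.

**Definition.** We call $(X^*,\lambda^*)$ a saddle point if

$$X^*\ge0,\quad AX^*+b=0,\quad A^T\lambda^*+c\le0,\quad X^{*T}(A^T\lambda^*+c)=0.\tag{1}$$

**Theorem 1.** At a saddle point, $X^*$ is optimal for (P) and $\lambda^*$ is optimal for (D).

*Proof.* Every feasible pair satisfies $c^TX\le-\lambda^TAX=b^T\lambda$. By (1), the pair $(X^*,\lambda^*)$ is feasible and gives equality. ∎

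## 2 Application to the Iterative Formula

Write $v_+$ for the componentwise positive part of $v$. The algorithm, formula (41) of [1], first forms a trial point:

$$\begin{cases}X_I(t)=\big(X(t)+\rho_1(A^T\lambda(t)+c)\big)_+\\ \lambda_I(t)=\lambda(t)-\rho_1(AX(t)+b).\end{cases}\tag{2}$$

Let $B=B(t)$ index the positive components of $X_I(t)$, and let $C$ be its complement. The subscripts $B,C$ select components of vectors and columns of $A$. The next point is

$$\begin{cases}X_B(t+1)=X_B(t)+\rho_2(A_B^T\lambda_I(t)+c_B),\qquad X_C(t+1)=0\\ \lambda(t+1)=\lambda(t)-\rho_2(AX_I(t)+b).\end{cases}\tag{3}$$

The step lengths are

$$\rho_1=\frac{k}{\sqrt{\mu g}},\qquad \rho_2=\frac{2\rho_1}{k^2+1},\qquad k>0,\quad\mu>1,\quad g>0.\tag{4}$$

In [1], $g=g_{\max}=\|A_B\|^2$. We also allow any larger value. By (4),

$$2\rho_1\rho_2-\rho_2^2=k^2\rho_2^2=\mu g\,\rho_1^2\rho_2^2.\tag{5}$$

**Theorem 2.** Let $S$ be a real matrix with $S^T=-S$ and $\|S\|^2\le g$. With the steps (4), put

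$$T=I-\rho_2S+\rho_1\rho_2S^2.$$

Then $\|Te\|<\|e\|$ whenever $Se\ne0$.

*Proof.* Put $u=Se$, so that $Te=e-\rho_2u+\rho_1\rho_2Su$. By skew-symmetry,

$$e^Tu=0,\qquad u^TSu=0,\qquad e^TSu=-\|u\|^2.$$

Expanding the square and using (5), we obtain

$$\|Te\|^2=\|e\|^2-\rho_1^2\rho_2^2\big(\mu g\|u\|^2-\|Su\|^2\big).\tag{6}$$

The bracket is positive for $u\ne0$, because $\|Su\|^2\le g\|u\|^2$ and $\mu>1$. ∎

**Theorem 3** (Theorem 10 of [1]). In the iteration (2)–(4), suppose that $B(t)=B$ for all large $t$, that $\|A_B\|^2\le g$, and that the equations

$$A_BX_B+b=0,\qquad A_B^T\lambda+c_B=0\tag{7}$$

are solvable. Then $X(t)$ and $\lambda(t)$ converge geometrically to optimal solutions of (P) and (D).

*Proof.* (i) *Convergence.* Shift the origin of time so that $B(t)=B$ and $X_C(t)=0$ for all $t\ge0$. Put

$$z=\begin{pmatrix}X_B\\ \lambda\end{pmatrix},\qquad z_I=\begin{pmatrix}X_{IB}\\ \lambda_I\end{pmatrix},\qquad S=\begin{pmatrix}0&-A_B^T\\ A_B&0\end{pmatrix},\qquad V=(\ker S)^\perp.$$

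Then $S^T=-S$, $\|S\|=\|A_B\|$, and the range of $S$ is $V$.

The solutions of (7) form a translate of $\ker S$. Let $z^*=(X_B^*,\lambda^*)$ be the solution nearest to $z(0)$, and put $e(t)=z(t)-z^*$. Then $e(0)\in V$. By (2), (3) and (7),

$$z_I(t)-z^*=(I-\rho_1S)e(t),\qquad e(t+1)=e(t)-\rho_2S(z_I(t)-z^*)=Te(t).$$

The matrix $T$ maps $V$ into itself. By Theorem 2, it shortens every nonzero vector of $V$. The unit sphere of $V$ is compact, so the norm $q$ of $T$ on $V$ is less than $1$. Hence $\|e(t)\|\le q^t\|e(0)\|$, and both $z(t)$ and $z_I(t)$ tend to $z^*$.

(ii) *Optimality.* By (2), the definition of $B$, and $X_C(t)=0$,

$$X_{IB}(t)>0,\qquad A_C^T\lambda(t)+c_C\le0.$$

In the limit, $X_B^*\ge0$ and $A_C^T\lambda^*+c_C\le0$. Together with $X_C^*=0$ and (7), these give (1). Now apply Theorem 1. ∎

This completes the proof of the main result.

A variant of the algorithm replaces (3) by

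$$\begin{cases}X(t+1)=\big(X(t)+\rho_2(A^T\lambda_I(t)+c)\big)_+\\ \lambda(t+1)=\lambda(t)-\rho_2(AX_I(t)+b).\end{cases}\tag{3'}$$

This is formula (41′) of [1], with its last line read as setting the negative components of $X(t+1)$ to zero. It needs no assumption on $B(t)$. The estimate used below comes from the projection and contraction methods of Sun [7] and He [8]; see [9] and [10, Lemma 3.3]. We only adapt it to the constant steps (4).

**Theorem 4.** Suppose that a saddle point exists and that $\|A\|^2\le g$. Then the iteration (2), (3′), (4) converges to a saddle point from every initial point.

*Proof.* Now let $z=(X,\lambda)$ and $F(z)=(-A^T\lambda-c,\ AX+b)$. The linear part $S$ of $F$ is skew-symmetric, and $\|S\|^2\le g$. Let $\Pi$ be the projection onto $K=\{z:X\ge0\}$. One step is

$$z_I=\Pi(z-\rho_1F(z)),\qquad z'=\Pi(z-\rho_2F(z_I)).$$

Checking each component gives

$$(v-\Pi v)^T(y-\Pi v)\le0\qquad\text{for all }v\text{ and all }y\in K.\tag{8}$$

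Let $z^*$ be any saddle point. By skew-symmetry and (1),

$$F(z_I)^T(z_I-z^*)=F(z^*)^T(z_I-z^*)=-(A^T\lambda^*+c)^TX_I\ge0.\tag{9}$$

Put $u=z-z_I$, $w=z-z'$, $d=u-\rho_1Su$ and $\theta=\rho_2/\rho_1$. Note that $u-\rho_1F(z)=d-\rho_1F(z_I)$. Apply in succession (8) to $z'$ with $y=z^*$, then (9), then (8) to $z_I$ with $y=z'$:

$$w^T(z'-z^*)\ge\rho_2F(z_I)^T(z'-z^*)\ge\rho_2F(z_I)^T(z'-z_I)\ge\theta d^T(u-w).$$

Since $u^TSu=0$, we have $d^Tu=\|u\|^2$ and $\|d\|^2\le(1+k^2/\mu)\|u\|^2$. Also $2\theta=(1+k^2)\theta^2$. Therefore

$$\begin{aligned}\|z-z^*\|^2-\|z'-z^*\|^2&=\|w\|^2+2w^T(z'-z^*)\\ &\ge\|w-\theta d\|^2+2\theta\|u\|^2-\theta^2\|d\|^2\\ &\ge\theta^2k^2(1-1/\mu)\|u\|^2.\end{aligned}\tag{10}$$

By (10), $z(t)$ is bounded and $u(t)\to0$. A cluster point $\bar z$ therefore satisfies $\bar z=\Pi(\bar z-\rho_1F(\bar z))$, which is (1) when written componentwise. Take $z^*=\bar z$ in (10). The distance $\|z(t)-\bar z\|$ is nonincreasing and has a subsequence tending to zero, so $z(t)\to\bar z$. ∎

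## 3 Some Exact Computations

Theorem 3 becomes false if the assumption of a fixed set is dropped, even when (7) is solvable at every step. Take

$$A=(3,\,-1),\qquad b=-297,\qquad c=0,\qquad g=\|A\|^2=10,\qquad k=\sqrt{11},\qquad\mu=11/10.$$

By (4), $\rho_1=1$ and $\rho_2=1/6$. The pair $X=(99,0)$, $\lambda=0$ is a saddle point, and (7) is solvable for every nonempty $B$. Nevertheless, (2) and (3) have the cycle in Table 1.

**Table 1**

| $t$ | $X$ | $\lambda$ | $X_I$ | $\lambda_I$ | $B(t)$ |
|---|---|---|---|---|---|
| 0 | (0, 6) | 7 | (21, 0) | 310 | {1} |
| 1 | (155, 0) | 46 | (293, 0) | −122 | {1} |
| 2 | (94, 0) | −51 | (0, 51) | −36 | {2} |
| 3 | (0, 6) | 7 | (21, 0) | 310 | {1} |

Theorem 10 of [1] is phrased for the reduced formula (43) there, which uses $A_BX_B(t)$ instead of $AX(t)$ to compute $\lambda_I(t)$. The two formulas agree once $B$ is fixed and $X_C=0$, so Theorem 3 covers both. If $B$ is chosen anew at each step, the reduced formula also cycles. Table 2 shows this for $b=-72$, with the other data unchanged.

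**Table 2**

| $t$ | $X$ | $\lambda$ | $X_I$ | $\lambda_I$ | $B(t)$ |
|---|---|---|---|---|---|
| 0 | (0, −10) | 2 | (6, 0) | 74 | {1} |
| 1 | (37, 0) | 11 | (70, 0) | −28 | {1} |
| 2 | (23, 0) | −12 | (0, 12) | 60 | {2} |
| 3 | (0, −10) | 2 | (6, 0) | 74 | {1} |

Thus the fixed set used in the proof of [1] cannot be omitted from the statement. By Theorem 4, the variant (3′) converges on both examples, so (3) and (3′) are not interchangeable.

## 4 Characteristics of the Proof

(a) The only calculation behind Theorem 3 is the identity (6). There is no diagonalization, singular value decomposition, stability test or least squares argument.

(b) Every $k>0$ and $\mu>1$ is covered at once. The cross terms are evaluated exactly, so the restriction on $\rho_1\|S\|$ in [5, 6] does not arise.

(c) The limit is named before any estimate is made: it is the solution of (7) nearest to the iterate at which the fixed set takes effect. This one choice handles rectangular matrices, deficient rank and nonunique solutions.

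(d) The estimate concerns the iterates themselves. No passage from small residuals to the existence of a limit is required.

(e) Nothing is lost in the rate. Put $G=S^TS$. The identity (6) says that $T^TT=I-\rho_1^2\rho_2^2G(\mu gI-G)$. If $A_B\ne0$ and $g_i$ are the positive characteristic roots of $A_B^TA_B$, then by (5)

$$q^2=\max_i\big((1-\rho_1\rho_2g_i)^2+\rho_2^2g_i\big).$$

This is exactly the factor $\alpha$ of [1].

## PUBLICATIONS

1. Shang Yi, Zhang Guoguang, Cheng Mengjin. A Discussion of the Saddle Point Algorithm for Large Scale LP Problems. Journal of National University of Defense Technology, Vol. 17, No. 1, 1995
2. G. M. Korpelevich. The Extragradient Method for Finding Saddle Points and Other Problems. Ekonomika i Matematicheskie Metody, Vol. 12, 747–756, 1976
3. K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting Stochastic Extragradient. AISTATS, 2020; arXiv:1905.11373
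4. G. Zhang, Y. Yu. Convergence of Gradient Methods on Bilinear Zero-Sum Games. ICLR, 2020; arXiv:1908.05699
5. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore Aggressively, Update Conservatively: Stochastic Extragradient Methods with Variable Stepsize Scaling. NeurIPS, 2020; arXiv:2003.10162
6. E. Gorbunov, N. Loizou, G. Gidel. Extragradient Method: $O(1/K)$ Last-Iterate Convergence for Monotone Variational Inequalities and Connections With Cocoercivity. AISTATS, 2022; arXiv:2110.04261
7. D. F. Sun. A Class of Iterative Methods for Solving Nonlinear Projection Equations. Journal of Optimization Theory and Applications, Vol. 91, 123–140, 1996
8. B. S. He. A Class of Projection and Contraction Methods for Monotone Variational Inequalities. Applied Mathematics and Optimization, Vol. 35, 69–76, 1997
9. X. Cai, G. Gu, B. He. On the $O(1/t)$ Convergence Rate of the Projection and Contraction Methods for Variational Inequalities with Lipschitz Continuous Monotone Operators. Computational Optimization and Applications, Vol. 57, 339–363, 2014
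10. Q.-L. Dong, A. Gibali, D. Jiang. A Modified Subgradient Extragradient Method for Solving the Variational Inequality Problem. arXiv:1801.00561, 2018
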